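# Minimax Limits of Architecture-aware Scaling of Maximal-Update Learning Rates in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Architecture-aware scaling tunes a learning rate on a small network and multiplies it by a function of the target's graph. Existing works propose such functions. We bound how accurate any of them can be. We study infinitely wide, bias-free ReLU networks on directed acyclic graphs with a weight matrix on every edge, and define the learning rate by the one-step maximal-update criterion under squared loss.

We construct two balanced binary classification batches whose learning rates agree within a factor $1+\varepsilon$ on every architecture of depth at most $k$. They differ by a factor $\Omega(\varepsilon L/k)$ on every architecture whose paths all have depth $L$. This holds for all variance-preserving edge variances and all per-edge learning rates. At fixed tuning precision, any rule that sees the data only through the learning rates of the shallow networks therefore errs by a factor $\Omega(\sqrt{L/k})$ on these targets in the worst case.

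For multi-layer perceptrons (MLPs) and $k\ge2$, this bound is tight and the $L^{-3/2}$ law attains it. To show this, we determine the learning rate of every MLP of depth at least two on every batch, up to absolute constants.

## 1 Introduction

Tuning a learning rate on a large network is expensive, so one would like to tune it on a small one. The maximal update ($\mu$P) criterion makes this possible across widths (Yang et al., 2022). It selects the largest rate at which one gradient step changes the pre-activations by $O(1)$.

**Architectures** enter this criterion through their depth and wiring. For a directed acyclic graph (DAG) whose input–output paths have depths $L_p$, Chen et al. (2024) propose a rate proportional to $(\sum_pL_p^3)^{-1/2}$. They tune the constant once per dataset, on a network with one hidden layer, and reuse it for every other graph.

**Data** enter that recipe only through the constant. The recipe thus assumes a factorization
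$$\eta^*(\text{graph},\text{data})\approx c(\text{data})\cdot s(\text{graph}).$$
Its derivation uses a single training example, where this assumption cannot be tested. One may hope to improve the recipe with a better function $s$, a better initialization, layerwise learning rates, or many small proxy networks in place of one.

This article gives a limit on all of these improvements at once. Every result concerns the first-step criterion at infinite width, for the ReLU networks of §3.1. Our contributions are:

- We construct two batches that no DAG of depth at most $k$ distinguishes at a fixed precision (§3.2). Every transfer rule based on such proxies then has worst-case error $\Omega(\sqrt{L/k})$ on every DAG whose paths all have depth $L$. If the paths have depth at least $L$, the error is $\Omega((L/k)^{1/4})$.
- We give a formula for the learning rate of an MLP of depth $L\ge2$. It holds up to absolute constants for every batch, in every dimension (§3.3).
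- We characterize, up to constants, all depth profiles that this learning rate can have. For MLP targets and $k\ge2$, the minimax transfer error is $\Theta(\sqrt{L/k})$, and $-3/2$ is the only power-law exponent that achieves it (§3.4).

## 2 Related Works

### 2.1 Hyperparameter Transfer

Jelassi et al. (2023) derive the $L^{-3/2}$ law for MLPs trained on one example. Chizat & Netrapalli (2024) relate it to the angle between feature updates and backward signals, which they also evaluate at batch size one. Chen et al. (2024) propose the extension to DAGs and the calibration recipe studied here.

Zhang et al. (2025) and Wu et al. (2026) average the criterion over layers. They derive $-3/2$ laws for further architectures, in which, under their assumptions, the batch affects only the prefactor. Zhang et al. (2026) replace the path sum by a merge-weighted graph coefficient, conditionally on closure assumptions.

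Each of these works derives or tests particular rules. We know of no earlier lower bound that applies to all rules, or of a guarantee for the $-3/2$ law that is uniform over batches.

### 2.2 Kernels of Deep ReLU Networks

We use the arc-cosine kernels of Cho & Saul (2009) and the master theorem of Yang (2020). Hayou et al. (2019) give large-depth asymptotics of these kernels for separated inputs. Bietti & Bach (2021) show that the high-frequency constant of the neural tangent kernel grows quadratically with depth, an earlier sign that depth and data geometry interact.

The idea of comparing ReLU kernels through their Taylor coefficients, using the singularity analysis of Flajolet & Odlyzko (1990), comes from Chen & Xu (2021). They compare tangent kernels at fixed depth. Hidden-layer updates involve a kernel of three inputs, and we need two-sided bounds that are uniform in depth.

## 3 Methods

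The argument has three steps.

1. We write the one-step update of a DAG network (§3.1) as a positive combination of quadratic forms in the labels.
2. A network of depth $k$ responds almost linearly to angles between inputs that are small compared with $1/k$. We hide two different scales of label structure in that range, and a deep network separates them (§3.2).
3. For MLPs we evaluate the quadratic forms on every batch (§3.3). This shows that our construction is the worst case up to constants (§3.4).

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

### 3.1 Definition of DAG Networks and Transfer Rules

Consider a finite DAG with input vertex $0$ and output vertex $o$, in which every vertex lies on a path from $0$ to $o$. The other vertices form a nonempty set $H$ of hidden vertices. The **depth** of a path is its number of hidden vertices. The depth of the graph is the largest depth of a path.

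An input is a unit vector $x$, of any dimension that stays fixed as the width $n$ grows. Let $h^0(x)=\sqrt{n/2}\,x$, padded with zeros to lie in $\mathbb R^n$. With $\sigma=\mathrm{ReLU}$, set
$$z^v(x)=\sum_{u\to v}W^{uv}h^u(x),\qquad h^v(x)=\sigma(z^v(x))\quad(v\in H).$$
Hidden pre-activations lie in $\mathbb R^n$, and $z^o$ is a scalar. The weights are independent, with
$$W^{uv}_{ij}\sim\begin{cases}\mathcal N(0,2a_{uv}/n),&v\in H,\\ \mathcal N(0,2a_{uv}/n^2),&v=o,\end{cases}\qquad a_{uv}>0,\quad\sum_{u\to v}a_{uv}=1 .$$
The last condition preserves the variance of hidden pre-activations. The matrix $W^{uv}$ is trained with learning rate $\eta b_{uv}$, where $b_{uv}>0$.

An **architecture** $G$ is a graph together with $a$ and $b$. The scheme of Chen et al. (2024, Appendix A) is $a_{uv}=1/d_{\rm in}(v)$ and $b_{uv}=1$. They also apply $\sigma$ to the input, which has no effect on the nonnegative inputs of our lower bound. The **MLP** $G_L$ is the chain with $L$ hidden vertices and $a=b=1$.

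A batch $\mathcal B=\{(x_i,y_i)\}_{i=1}^B$ has loss $\mathcal L=\frac1{2B}\sum_i(z^o(x_i)-y_i)^2$. We assume that the signed measure $\nu=\frac1B\sum_iy_i\delta_{x_i}$ is nonzero. As in Chen et al. (2024), the update is the first-order change
$$\Delta z^v(x)=\sum_\mu\partial_\mu z^v(x)\,\Delta\mu,$$
where $\Delta\mu$ is the change of the weight $\mu$ in one gradient step. Define
$$S_v(x)=\lim_{n\to\infty}\eta^{-2}\,\mathbb E\big[(\Delta z_1^v(x))^2\big],\qquad \eta^*(G,\mathcal B)=\Big(\max_{v\in H}\frac1B\sum_{i=1}^BS_v(x_i)\Big)^{-1/2}.$$
The limit exists by Lemma A.1. Thus $\eta^*$ is the largest rate at which every hidden layer has mean squared update at most one.

A **transfer rule** receives the target $G$. For every architecture $G'$ of depth at most $k$, it also receives a number within a factor $1+\varepsilon$ of $\eta^*(G',\mathcal B)$. The tolerance models the resolution of a grid search. The rule outputs $\hat\eta$, and its error is
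$$\max\{\hat\eta/\eta^*(G,\mathcal B),\ \eta^*(G,\mathcal B)/\hat\eta\}.$$
Let $\mathrm{Err}_{k,\varepsilon}(G)$ be the infimum over rules of the worst-case error. The worst case is over all batches with $\eta^*(G,\mathcal B)<\infty$ and all admissible measurements.

### 3.2 A Lower Bound for Topology-aware Learning Rates

**Theorem 1 (Indistinguishable batches).** *Let $1\le k\le\bar L$ and $0<\varepsilon\le1$. There are two batches $\mathcal B,\mathcal B'$ of the same size, each with distinct nonnegative inputs and balanced labels $\pm1$, with the following property. For every architecture $G$ of depth at most $\bar L$, both learning rates are finite, and $r(G)=\eta^*(G,\mathcal B)/\eta^*(G,\mathcal B')$ satisfies:*

1. *$(1+\varepsilon)^{-1}\le r(G)\le1+\varepsilon$ if $G$ has depth at most $k$;*
2. *$r(G)\ge c\,\varepsilon L/k$ if all input–output paths have depth exactly $L$;*
3. *$r(G)\ge c\sqrt{\varepsilon L/k}$ if all input–output paths have depth at least $L$.*

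One pair of batches works for all these architectures, however many vertices they have.

**Corollary 2 (Limit of transfer).** *In cases 2 and 3 respectively,*
$$\mathrm{Err}_{k,\varepsilon}(G)\ge c(\varepsilon L/k)^{1/2},\qquad \mathrm{Err}_{k,\varepsilon}(G)\ge c(\varepsilon L/k)^{1/4}.$$
*Let $G_{\rm base}$ have depth at most $k$. For any function $s$, the worst-case error of the rule $\hat\eta=\eta^*(G_{\rm base},\mathcal B)\,s(G)$ obeys the same bounds with $\varepsilon=1$, even though its measurement is exact.*

With one hidden layer in the base network, no replacement for the path sum is therefore uniformly more accurate than a factor $c\sqrt L$ on any graph whose paths have depth $L$. The proofs are in Appendix C. They compare updates vertex by vertex, so they also cover the criterion that averages over hidden vertices.

### 3.3 Learning Rates of MLPs on Arbitrary Batches

Write $\bar y$ for the mean label, and define
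$$\mathcal E_L(\mathcal B)=\bar y^{\,2}+\frac1{B^2}\sum_{i,j=1}^B\frac{y_iy_j}{1+L\|x_i-x_j\|}.$$

**Theorem 3 (Learning rate scaling on a batch).** *For every $L\ge2$ and every batch, $\mathcal E_L(\mathcal B)>0$ and*
$$\eta^*(G_L,\mathcal B)\asymp L^{-3/2}\,\mathcal E_L(\mathcal B)^{-1/2}.$$

The constants do not depend on the dimension, the batch size, the labels, or the separation of the inputs. For one example, $\mathcal E_L=2y^2$, which recovers the $-3/2$ law. In general, $\mathcal E_L$ examines the labels at resolution $1/L$, so the constant calibrated at one depth changes at another. The proof is in Appendix D.

### 3.4 Optimality of the $-3/2$ Law

**Theorem 4 (All depth profiles).** *For every batch and $2\le k\le L$,*
$$c\,(k/L)^2\le\frac{\eta^*(G_L,\mathcal B)}{\eta^*(G_k,\mathcal B)}\le C\,(k/L).\tag{1}$$
*Conversely, let $\phi:\{2,\dots,\bar L\}\to(0,\infty)$ be such that $L\phi(L)$ is nonincreasing and $L^2\phi(L)$ is nondecreasing. Then some batch with real labels has $\eta^*(G_L,\mathcal B)\asymp\phi(L)$ for all $2\le L\le\bar L$.*

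**Corollary 5 (Minimax transfer).** *For $2\le k\le L$ and $0<\varepsilon\le1$,*
$$c\sqrt{\varepsilon L/k}\le\mathrm{Err}_{k,\varepsilon}(G_L)\le C\sqrt{L/k}.$$
*The rule $\hat\eta=\eta^*(G_k,\mathcal B)(k/L)^\gamma$ has worst-case error $\asymp(L/k)^{1/2+|\gamma-3/2|}$.*

The exponent $-3/2$ is the midpoint of the possible exponents. On MLPs, the formula of Chen et al. (2024) with one proxy of depth $k\ge2$ matches, in the worst case, the best use of all DAG proxies of that depth. The proofs are in Appendix E.

### 3.5 Implications on Architecture Design

Chen et al. (2024) argue that benchmarks should give each architecture its own learning rate. Theorem 1 limits how well a table of graph-dependent multipliers can do this across datasets. The correct ratio between the rates of a deep and a shallow candidate can change by a factor of order $L/k$ with the batch.

It also limits the savings from shallow proxies. At fixed precision, guaranteeing error at most $A$ on a target whose paths have depth $L$ requires proxies of depth $\Omega(L/A^2)$.

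## 4 Examples

### 4.1 The Two Extreme Exponents

The batches of Theorem 1 are large because they must handle all DAGs at once. For MLPs of depth $2\le L\le\bar L$, small batches already attain both ends of (1).

- Two inputs at distance $1/\bar L$ with labels $\pm1$ have $\mathcal E_L=L/(2L+2\bar L)$. Hence $\eta^*\asymp\sqrt{\bar L}\,L^{-2}$.
- One block of Appendix C, with $\delta=1/2$ and $m=\bar L$, has $2\bar L$ inputs. By (15), $\mathcal E_L\asymp1/L$, so $\eta^*\asymp L^{-1}$.

### 4.2 A Base Network with One Hidden Layer

Take the vertices of a regular hexagon on the unit circle, with alternating labels $\pm1$. Almost every half-plane through the origin contains three consecutive vertices, and these satisfy $x_1-x_2+x_3=0$. The limiting first-layer update of $G_1$ therefore vanishes, so $\eta^*(G_1,\mathcal B)=\infty$. Theorem 3 thus needs $L\ge2$ when signed inputs are allowed.

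### 4.3 Depth-aware Input Scaling

The lower bound can be avoided by changing the input. Feed $G_L$ the unit vector $(\sqrt{1-L^{-2}},\,x/L)$ in place of $x$. All distances shrink by the factor $L$, so Theorem 3 gives the rate
$$\eta^*\asymp L^{-3/2}\,\mathcal E_1(\mathcal B)^{-1/2}\qquad(L\ge2).$$
For these modified MLPs, the factorization into data and depth holds up to absolute constants on every batch.

## 5 Conclusion

For wide ReLU networks, learning rates measured at fixed precision on shallow proxies do not determine the maximal-update learning rate of a deep target. The unavoidable error is at least of order $\sqrt{L/k}$ on every DAG whose paths have depth $L$. On MLPs with $k\ge2$, the $-3/2$ law attains this order.

The work has four limitations. 1) It treats the linearized first step at infinite width, and does not address rates tuned by final loss. 2) It excludes biases, identity skip connections, convolutions and normalization. 3) The matching upper bound is for MLP targets, and we do not know whether the exponent $1/4$ for unequal path depths is sharp. 4) Our proof of Theorem 1 uses a batch size and input dimension exponential in $\bar L$.

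## Appendix A: The One-step Update on a Batch

For a positive semidefinite kernel $\Gamma$, define the seminorm $\|\nu\|_\Gamma^2=\iint\Gamma\,d\nu\,d\nu$. We identify a function $F(\rho)$ with the kernel $F(x'\cdot x'')$. We write $F^x\nu$ for the measure $F(x\cdot x')\,\nu(dx')$.

For standard Gaussians $X,Y$ with correlation $\rho$, we have $2\mathbb E\sigma(X)\sigma(Y)=\kappa(\rho)$ and $2\mathbb E\sigma'(X)\sigma'(Y)=\kappa'(\rho)$, where
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad\kappa'(\rho)=1-\frac{\arccos\rho}\pi=\frac12+\frac{\arcsin\rho}\pi .$$
The Taylor coefficients of $\kappa$ are nonnegative. Also $\kappa(1)=\kappa'(1)=1$, and $\kappa(\rho)>\rho$ for $\rho<1$.

Put $J_0(\rho)=\rho$ and $\Pi_o=1$. For $v\in H$, define
$$K_v=\sum_{u\to v}a_{uv}J_u,\qquad J_v=\kappa(K_v),\qquad D_v=\kappa'(K_v),$$
$$\Theta_v=\sum_{u\to v}b_{uv}J_u+\sum_{u\to v,\,u\in H}a_{uv}D_u\Theta_u,\qquad\Lambda_v=\sum_{v\to w}a_{vw}\Pi_w,\qquad\Pi_v=D_v\Lambda_v .$$
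All these functions have nonnegative Taylor coefficients. Let $\bar a_{uv}$ be the sum, over paths from $u$ to $v$ with at least one edge, of the product of $a$ along the path. Finally, let
$$T_v^x(x',x'')=D_v(x'\cdot x'')+D_v(x\cdot x')+D_v(x\cdot x'')-1 .$$

**Lemma A.1.** *For every unit vector $x$ and every $v\in H$,*
$$4S_v(x)=\|\Theta_v^x\nu\|_{\Pi_v}^2+\sum_{u\in H}\bar a_{uv}\,\|\Theta_u^x\nu\|_{T_u^x\Lambda_u}^2.\tag{2}$$
*In the positive semidefinite order on kernels of $(x',x'')$,*
$$2D_u(x\cdot x')D_u(x\cdot x'')\preceq T_u^x\preceq2D_u.\tag{3}$$

*Proof.* We use the following theorem (Yang, 2020, Box 1, Theorem 2.10 and Remark 2.12). Start from vectors with i.i.d. jointly Gaussian coordinates and independent matrices $W$ with $\mathcal N(0,s_W/n)$ entries. Form finitely many vectors by polynomially bounded coordinatewise maps and by multiplication by $W$ or $W^\top$. Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to the corresponding expectations for scalar variables $Z^h$.

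These variables commute with coordinatewise maps and satisfy
$$Z^{Wh}=\hat Z^{Wh}+s_W\sum_gZ^g\,\mathbb E\frac{\partial Z^h}{\partial\hat Z^{W^\top g}},$$
where the sum is over earlier vectors $W^\top g$. The same rule holds with $W$ and $W^\top$ exchanged. The $\hat Z^{Wh}$ are centered and jointly Gaussian, with covariance $s_W\mathbb EZ^hZ^{h'}$. Families belonging to different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial variables. Expected derivatives are understood through Stein's lemma. In particular, the correction vanishes if $Z^h$ is uncorrelated with all the $\hat Z^{W^\top g}$.

We take $W^{0v}h^0(\cdot)$ and $nW^{uo}$, for hidden $u$ and $v$, as initial vectors. We use the same symbol for a vector and its limit variable.

*Forward and backward passes.* The variables $z^v(\cdot)$ are centered Gaussian with covariance $K_v$. Also $\frac2n\langle h^u(x),h^u(x')\rangle\to J_u(x\cdot x')$ and $z^o\to0$. Write
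$$s^v(x)=\sigma'(z^v(x)),\qquad g^v(x)=n\,\partial z^o(x)/\partial z^v=s^v(x)\,\xi^v(x).$$
Here $\xi^v$ is the sum of $(W^{vw})^\top g^w$ over hidden successors $w$, plus $nW^{vo}$ if $v\to o$.

By backward induction, $\xi^v(\cdot)$ is centered Gaussian with covariance $2\Lambda_v$ and is independent of the forward variables. Indeed, each $g^w$ is centered given the forward variables, so the corrections vanish, and $g^w$ has covariance $\Pi_w$.

*The update.* The vector $\chi^v=2\Delta z^v(x)/\eta$ is a finite linear combination of vectors covered by the theorem. Its scalar coefficients are products of residuals and normalized inner products, which converge almost surely. Replacing them by their limits does not change the limit of $\|\chi^v\|^2/n$, and gives
$$\chi^v=\int\sum_{u\to v}b_{uv}J_u(x\cdot x')\,g^v(x')\,\nu(dx')+\sum_{u\to v,\,u\in H}W^{uv}\big(s^u(x)\chi^u\big).$$
We claim that, in the limit,
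$$\chi^v=\int\Theta_v(x\cdot x')\,g^v(x')\,\nu(dx')+\zeta^v,$$
where $\zeta^v=\sum_u\hat Z^{W^{uv}(s^u(x)\chi^u)}$ is independent of $z^v(\cdot)$ and $\xi^v(\cdot)$.

Assume the claim for the hidden predecessors $u$ of $v$. Since $\mathbb Es^u(x)s^u(x')=D_u(x\cdot x')/2$, the correction for $W^{uv}$ is
$$a_{uv}\int(D_u\Theta_u)(x\cdot x')\,g^v(x')\,\nu(dx').$$
This gives the recursion for $\Theta_v$. Given $z^u(\cdot)$, the variable $\chi^u$ is centered. Hence $\mathbb E[s^u(x)\chi^uh^u(x')]=0$, and $\zeta^v$ is uncorrelated with $z^v(\cdot)$. It is uncorrelated with $\xi^v(\cdot)$ because they belong to different families. Joint Gaussianity proves the claim.

Expand each gate as $(1+\operatorname{sign}z)/2$. Odd moments of the signs vanish, so
$$T_u^x(x',x'')=4\,\mathbb E[s^u(x)s^u(x')s^u(x'')].$$
Therefore
$$\operatorname{Var}\zeta^v=\sum_{u}2a_{uv}\mathbb E[s^u(x)(\chi^u)^2]=\sum_ua_{uv}\Big(\operatorname{Var}\zeta^u+\|\Theta_u^x\nu\|^2_{T_u^x\Lambda_u}\Big),$$
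with sums over hidden predecessors. Unrolling this recursion shows that $\|\chi^v\|^2/n$ converges almost surely to the right side of (2).

For the original finite-width vectors, $\|\chi^v\|^2/n$ is bounded by a fixed polynomial in the hidden operator norms and the quantities $\sqrt n\|W^{uo}\|$. These have bounded moments of all orders, so the expectations converge. Exchangeability of the coordinates gives (2).

For (3), let $Y$ be any linear combination of gates $s^u(x')$. Cauchy–Schwarz and $\mathbb Es^u(x)=1/2$ give
$$8\big(\mathbb E[s^u(x)Y]\big)^2\le4\,\mathbb E[s^u(x)Y^2]\le4\,\mathbb EY^2.\qquad\square$$

## Appendix B: Deep Iterates of the ReLU Kernel

On a chain, with empty products equal to one,
$$K_j=\kappa^{\circ(j-1)},\qquad D_j=\kappa'(K_j),\qquad\Pi_{i,j}:=\prod_{r=i}^jD_r,\qquad\Theta_j=\sum_{i=1}^jK_i\Pi_{i,j-1}.$$
We work on the slit disc
$$\Omega=\{|\rho|<1+\beta\}\setminus\big((-\infty,-1]\cup[1,\infty)\big),\qquad0<\beta<1,$$
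and put
$$t=\frac{3\pi}{\sqrt2}(1-\rho)^{-1/2},\qquad\tau=|1-\rho|^{-1/2},\qquad\omega=|1+\rho|^{-1/2}.$$
Then $\operatorname{Re}t>0$ and $\tau,\omega>1/2$. Primes denote derivatives in $\rho$.

**Lemma B.1.** *For a small absolute $\beta$, these functions are analytic on $\Omega$, and the following hold there for $1\le i\le j$.*

*(a) $|1-K_j|\le C(\tau+j)^{-2}$, $\ |1-D_j|\le C(\tau+j)^{-1}$, and $|\Pi_{i,j}|\le C\big(\frac{\tau+i}{\tau+j}\big)^3$.*

*(b) $|\Pi_{i,j}'|\le C\frac{(j-i+1)\,\omega\tau^3}{(\tau+j)^2}$, $\ |\Theta_j|\le Cj$, and $|\Theta_j'|\le C\frac{j^2\omega\tau^3}{(\tau+j)^2}$.*

*(c) For $j\ge2$, $\ \big|\big(D_j+\frac3{t+j}\big)'\big|\le C\frac{\tau^2}{(\tau+j)^2}$ and $D_j'(0)\ge c/j^2$.*

*(d) $|\Theta_j|\ge cj$ for all $j$ larger than an absolute constant.*

*Proof.* **Near the fixed point.** We use the classical Leau–Fatou change of variable for a parabolic fixed point. From $\arccos\rho=2\arcsin(3\pi/2t)$ and one integration,
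$$\kappa'(\rho)=1-3/t+O(t^{-3}),\qquad1-\kappa(\rho)=(1-\rho)\big(1-2/t+O(t^{-3})\big).$$
Both expansions are convergent series in $1/t$ for large $|t|$. In the coordinate $t$, the map $\kappa$ is therefore $\Phi(t)=t+1+O(1/t)$, with $d\Phi/dt=1+O(t^{-2})$.

Let $U$ be the set of $\rho$ with $\operatorname{Re}t>0$ and $\operatorname{Re}t+|\operatorname{Im}t|>T$, where $T$ is a large absolute constant. On $U$ we have $|\Phi(t)-t-1|\le1/4$. Each step thus increases both $\operatorname{Re}t$ and $\operatorname{Re}t+|\operatorname{Im}t|$ by at least $1/2$, so $U$ is invariant.

Write $t_j=t(K_j(\rho))$. Summing and multiplying the errors gives, on $U$,
$$|t_j|\asymp|t|+j,\qquad t_j=t+j+O\big(\log(2+j/|t|)\big),\qquad dt_j/dt=1+O(1/|t|).$$
Since $D_r=(t_r/t_{r+1})^3(1+O(|t_r|^{-2}))$, it follows that
$$\Pi_{i,j}=\Big(\frac{t_i}{t_{j+1}}\Big)^3\Big(1+O\Big(\frac1{|t|+i}\Big)\Big),\qquad D_j'=\frac{3t'}{(t+j)^2}\Big(1+O\Big(\frac1{|t|}\Big)\Big).\tag{4}$$
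Here $|t'|\asymp\tau^3$, and the relative errors are below $1/2$ for large $T$.

**Away from the fixed point.** The first two Taylor coefficients of $\kappa$ are positive, so $|\kappa|<1$ on the closed unit disc except at $1$. The derivative $\kappa'$ is bounded on $\Omega$. For small $\beta$, the set $\kappa(\Omega\setminus U)$ therefore lies in a compact subset of the open unit disc.

On that disc, nonnegativity of the coefficients gives
$$|1-\kappa^{\circ j}|\le2(1-\kappa^{\circ j}(0))\to0.$$
So for an absolute $j_0$, the iterates $K_2,\dots,K_{j_0}$ map $\Omega\setminus U$ into a compact subset of the disc, and $K_{j_0}$ maps it into $U$. This proves analyticity.

On $\Omega\setminus U$ we have $\tau\asymp1$. The first $j_0$ steps contribute bounded factors and bounded derivatives, except that $|D_1'|\le C\omega$. From step $j_0$ on, (4) applies. Together, the two regions give (a), the first part of (c), and
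$$|D_j'|\le C\omega\tau^3(\tau+j)^{-2}.$$
Each $D_j'(0)$ is positive and $K_{j_0}'(0)>0$, so (4) also gives $D_j'(0)\ge c/j^2$.

**Part (b).** The product rule and (a) give
$$|\Pi_{i,j}'|\le C\omega\tau^3\Big(\frac{\tau+i}{\tau+j}\Big)^3\sum_{r=i}^j\frac1{(\tau+r)^2}\le C\frac{(j-i+1)\,\omega\tau^3}{(\tau+j)^2}.$$
The bounds for $\Theta_j$ follow by summing over $i$ and using $K_i'=\Pi_{1,i-1}$.

**Part (d).** Fix $\alpha>0$ and let $j\to\infty$. Uniformly on $\Omega$ and for $\alpha j\le i\le j$, we have $K_i=1+o(1)$ and $t_i=(t+i)(1+o(1))$. The terms with $i<\alpha j$ contribute $O(\alpha)$ to $\Theta_j/j$. Since $\alpha$ is arbitrary, (4) gives, uniformly on $\Omega$,
$$\frac{\Theta_j}j=\frac1j\int_0^j\Big(\frac{t+s}{t+j}\Big)^3ds+o(1)=\frac{(1+u)(1+u^2)}4+o(1),\qquad u=\frac t{t+j}.$$
As $\operatorname{Re}t>0$, the point $u$ lies in the disc $|u-\frac12|\le\frac12$. The polynomial has no zero in that disc. $\square$

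## Appendix C: Indistinguishable Batches (for §3.2)

**The construction.** Fix $0<\delta\le1/2$ and integers $R,m\ge1$. For $r\le R$, $s=\pm1$ and $i\le m$, use distinct standard basis vectors to define
$$x_{r,s,i}=\sqrt{\tfrac12}\,e_0+\sqrt{\cos2\delta-\tfrac12}\,e_r+\sqrt{\cos\delta-\cos2\delta}\,e_{r,s}+\sqrt{1-\cos\delta}\,e_{r,s,i}.$$
Give this point the label $s$, and call the batch $\mathcal B(\delta,R,m)$. The points with a given $r$ form a **block**. Within a block, distinct points are at angle $\delta$ if their labels agree, and at angle $2\delta$ otherwise. Points of different blocks have inner product $1/2$.

Each block has total signed mass zero, so different blocks are orthogonal for every dot-product kernel $F$. Put
$$[F]_\delta=\frac{F(\cos\delta)-F(\cos2\delta)}\delta.$$
The part $\nu_r$ of $\nu$ on one block satisfies
$$\|\nu_r\|_F^2=\frac1{2R^2}\Big(\delta[F]_\delta+\frac{F(1)-F(\cos\delta)}m\Big).\tag{5}$$

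A **tail** $p$ is the set of hidden vertices on a path from a hidden vertex to the output. Put $F_p=\prod_{w\in p}D_w$.

**Lemma C.1.** *For every architecture and every $v\in H$, there are numbers $q_{v,p}\ge0$, not all zero and independent of $\delta$, such that on $\mathcal B(\delta,R,m)$,*
$$S_v(x)=(1+o(1))\,\frac\delta R\sum_pq_{v,p}[F_p]_\delta\qquad(R,m\to\infty).$$
*For fixed $\delta$ and $\bar L$, the error is uniform over architectures of depth at most $\bar L$, vertices $v$, and inputs $x$ in the batch.*

*Proof.* Consider one term of (2), belonging to a vertex $u$. Split $\nu$ into the block containing $x$ and the other $R-1$ blocks. On the other blocks, $\Theta_u^x$ is the constant $\Theta_u(1/2)$. The kernel there is one of the dot-product kernels
$$\Gamma=\Pi_u\qquad\text{or}\qquad\Gamma=\Pi_u+\big(2D_u(1/2)-1\big)\Lambda_u .$$
Both are nonnegative combinations of the $F_p$ and the constant $1$, with coefficients independent of $\delta$. Also $\Gamma(1)\le2\Pi_u(1)$.

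On $[0,1)$ we have $D_w\ge1/2$, $K_w'\ge2^{-\bar L}$ and $\kappa''\ge1/\pi$. Hence $F_p'\ge4^{-\bar L}/\pi$. Since $\Pi_u/\Pi_u(1)$ is a convex combination of the $F_p$,
$$[\Gamma]_\delta\ge\lambda\,\Pi_u(1)$$
for some $\lambda>0$ depending only on $\delta$ and $\bar L$. By (5), the other blocks therefore have squared seminorm
$$(1+o(1))\,\Theta_u(1/2)^2\,\frac\delta{2R}\,[\Gamma]_\delta.\tag{6}$$

The block containing $x$ has total variation $1/R$. Its squared seminorm is at most $2\Theta_u(1)^2\Pi_u(1)/R^2$. The recursion for $\Theta$, with $J_w(1/2),D_w(1/2)\ge1/2$, gives $\Theta_u(1)\le2^{\bar L}\Theta_u(1/2)$. This block is thus uniformly negligible compared with (6). Apply the triangle inequality and sum the terms of (2). $\square$

**Lemma C.2.** *For every tail $p$,*
$$[F_p]_\delta=\frac{|p|}\pi\big(1+O(k\delta)\big)\quad\text{if the depth is at most }k\text{ and }k\delta\le\tfrac12,\tag{7}$$
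$$[F_p]_\delta\le\frac{C|p|}{(L\delta)^2}\quad\text{if all input–output paths have depth }L,\tag{8}$$
$$[F_p]_\delta\le\frac{C|p|}{L\delta}\quad\text{if all input–output paths have depth at least }L.\tag{9}$$

*Proof.* For (7), note that for $0\le\theta\le1$,
$$0\le\sin\theta-\theta\cos\theta=\int_0^\theta s\sin s\,ds\le\theta(1-\cos\theta).$$
Therefore
$$(1-\theta/\pi)(1-\cos\theta)\le1-\kappa(\cos\theta)\le1-\cos\theta .$$
Each $K_w$ is a convex combination of the $J_u$, so induction gives
$$(1-\theta/\pi)^k(1-\cos\theta)\le1-K_w(\cos\theta)\le1-\cos\theta.$$
For $k\theta\le1$, this implies $\arccos K_w(\cos\theta)=\theta(1+O(k\theta))$. Multiplying the $|p|\le k$ gate kernels gives
$$F_p(\cos\theta)=1-\frac{|p|\theta}\pi\big(1+O(k\theta)\big).$$
Take $\theta=\delta$ and $\theta=2\delta$.

For (8), all paths from the input to a given vertex have the same depth. Its kernel is then that of the corresponding layer of a chain, so $F_p=\Pi_{L-|p|+1,L}$. On $[\cos2\delta,\cos\delta]$, Lemma B.1(b) bounds the derivative by $C|p|\delta^{-3}L^{-2}$. This interval has length $O(\delta^2)$.

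For (9), suppose every path from the input to $w$ has depth at least $j$. Monotonicity of $\kappa$ and $\kappa(\rho)\ge\rho$ give $K_w\ge\kappa^{\circ(j-1)}$ on $[0,1]$. By Lemma B.1(a), $1-D_w\le C/j$ there.

If $|p|\le L/2$, we may take $j\ge L/2$ for every $w\in p$. Hence $1-F_p\le C|p|/L$ on $[0,1]$. This inequality is trivial if $|p|>L/2$, and it implies (9). $\square$

**Proof of Theorem 1.** Put $\delta=c_1\varepsilon/k$ for a small absolute $c_1$, and $\delta'=\delta/\bar L$. Take
$$\mathcal B=\mathcal B(\delta,\bar Lm,m),\qquad\mathcal B'=\mathcal B(\delta',m,\bar Lm).$$
Both have $2\bar Lm^2$ points and the same prefactor $\delta/R$ in Lemma C.1. By (7) with $\bar L$ in place of $k$,
$$[F_p]_{\delta'}=\frac{|p|}\pi\big(1+O(c_1\varepsilon)\big)$$
for every architecture of depth at most $\bar L$.

In the three cases of the theorem, Lemma C.2 now shows that $[F_p]_\delta/[F_p]_{\delta'}$ is respectively
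$$1+O(c_1\varepsilon),\qquad\text{at most }C(L\delta)^{-2},\qquad\text{at most }C(L\delta)^{-1}.$$
Choose $m$ so large that the relative errors in Lemma C.1 are at most $c_1\varepsilon$. The same three estimates then hold for the ratio of mean squared updates at each vertex, and these updates are positive. Taking maxima over vertices and inverse square roots proves the theorem. $\square$

**Proof of Corollary 2.** Take $\bar L$ at least as large as $k$ and the depth of $G$. The exact proxy rates of $\mathcal B'$ are admissible measurements for both batches. A rule must give one answer to them, so it errs by at least $\sqrt{r(G)}$ on one batch.

For the factorized rule, take $\varepsilon=1$. Its two predictions differ by at most a factor $2$, so one of its errors is at least $\sqrt{r(G)/2}$. $\square$

## Appendix D: Learning Rates of MLPs (for §3.3)

Fix $L\ge2$, and write $[\rho^m]f$ for the Taylor coefficients of $f$. Define
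$$Q_L(\rho)=1+\frac1{1+L\sqrt{2-2\rho}},\qquad w_0=1,\qquad w_m=\frac L{\sqrt m\,(L^2+m)}\quad(m\ge1).$$
Then $\mathcal E_L=\|\nu\|_{Q_L}^2$.

For $\lambda>0$, the substitution $s=u^2$ and partial fractions give
$$\frac1{1+\lambda\sqrt{1-\rho}}=\frac1\pi\int_0^\infty\frac{\lambda\sqrt s}{1+\lambda^2s}\,\frac{ds}{1+s-\rho}.$$
Consequently, for $m\ge1$,
$$[\rho^m]\frac1{1+\lambda\sqrt{1-\rho}}=\frac1\pi\int_0^\infty\frac{\lambda\sqrt s\,ds}{(1+\lambda^2s)(1+s)^{m+1}}\asymp\frac\lambda{\sqrt m\,(\lambda^2+m)}.\tag{10}$$
For the lower bound, restrict to $1/m\le s\le2/m$. For the upper bound, replace $\lambda\sqrt s/(1+\lambda^2s)$ by either $\lambda\sqrt s$ or $1/(\lambda\sqrt s)$ and evaluate the beta integrals.

Thus $[\rho^m]Q_L\asymp w_m$ for all $m\ge0$, and $\sum_mw_m\le C$. With $A_m(\nu)=\|\int x^{\otimes m}\nu(dx)\|^2$, we obtain
$$\|\nu\|_{Q_L}^2\asymp\sum_{m\ge0}w_mA_m(\nu).\tag{11}$$
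A nonzero finitely supported measure has a nonzero moment, so $\mathcal E_L>0$.

**Lemma D.1 (Multipliers).** *If $|[\rho^m]f|\le Mw_m$ for all $m$, then $\|f^x\nu\|_{Q_L}\le CM\|\nu\|_{Q_L}$ for every unit vector $x$ and every finitely supported $\nu$.*

*Proof.* Contracting a tensor with $x^{\otimes i}$ does not increase its norm. By Cauchy–Schwarz,
$$A_m(f^x\nu)\le M^2\Big(\sum_iw_i\sqrt{A_{m+i}(\nu)}\Big)^2\le CM^2\sum_iw_iA_{m+i}(\nu).$$
The sequence $w$ is nonincreasing and satisfies $w_{\lceil m/2\rceil}\le Cw_m$. Hence $\sum_{i\le m}w_iw_{m-i}\le Cw_m$. Now use (11). $\square$

We use the standard transfer estimate of Flajolet & Odlyzko (1990) in the following form. If $g$ is analytic on $\Omega$ and $0\le\alpha'\le\alpha\le3/2$, then
$$|g|\le|1-\rho|^{-\alpha}|1+\rho|^{-\alpha'}\ \text{ on }\Omega\quad\Longrightarrow\quad|[\rho^{m-1}]g|\le Cm^{\alpha-1}\quad(m\ge1).\tag{12}$$
To check this, apply Cauchy's formula on a contour made of circles of radius $\beta/4m$ around $\pm1$, the sides of the slits, and the circle $|\rho|=1+\beta/2$. On the first two parts, $|g|\le Cm^\alpha$ and $\int|\rho|^{-m}|d\rho|\le C/m$. The last part is exponentially small in $m$.

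Call an analytic function $f$ on $\Omega$ **regular** if, with absolute constants,
$$|f|\le C,\qquad|f'|\le C\frac{L\,\omega\tau^3}{(\tau+L)^2}.$$
The product of two regular functions is regular. So is the reciprocal of a regular function with $|f|\ge c$. By Lemma B.1, $\Pi_{j,L}$ and $\Theta_j/L$ are regular for $j\le L$, and $D_j$ is regular for $L/4\le j\le L$.

**Lemma D.2 (Coefficients).** *A regular $f$ satisfies $|[\rho^m]f|\le Cw_m$ for all $m$. Moreover, $[\rho^m]D_j\ge cw_m/L$ for $2\le j\le L$ and $m\ge1$.*

*Proof.* A regular $f$ has $|f'|\le C\omega\min\{L\tau,\tau^3/L\}$. Apply (12) with $\alpha'=1/2$ and $\alpha\in\{1/2,3/2\}$. For $m\ge1$ this gives
$$|[\rho^m]f|\le C\min\{Lm^{-3/2},L^{-1}m^{-1/2}\}\le Cw_m.$$
The case $m=0$ follows from $|f|\le C$.

Next, apply (12) to Lemma B.1(c), with $\alpha'=0$ and $\alpha\in\{0,1\}$:
$$\Big|[\rho^m]\Big(D_j+\frac3{t+j}\Big)\Big|\le\frac C{m(j^2+m)}.$$
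On the other hand,
$$-\frac3{t+j}=-\frac3j+\frac3j\cdot\frac1{1+\frac{\sqrt2\,j}{3\pi}\sqrt{1-\rho}}.$$
By (10), its $m$-th coefficient is at least $c/(\sqrt m(j^2+m))$. So there is an absolute $m_0$ such that, for $m\ge m_0$,
$$[\rho^m]D_j\ge\frac c{\sqrt m\,(j^2+m)}.\tag{13}$$

It remains to treat $1\le m<m_0$. All coefficients of $D_2=\kappa'\circ\kappa$ are positive, because $\kappa'$ has infinitely many positive coefficients and $\kappa(0),\kappa'(0)>0$. For $j\ge3$,
$$D_j'=\kappa''(K_j)\,\Pi_{1,j-1}$$
is a product of series with nonnegative coefficients, one of which is $D_2$. Hence
$$[\rho^{m-1}]D_j'\ge D_j'(0)\,[\rho^{m-1}]D_2\ge c/j^2\qquad(m<m_0).$$
Thus (13) holds for all $m\ge1$. Its right side is at least $cw_m/L$ when $j\le L$. $\square$

**Proof of Theorem 3.** For the MLP, (2) reads
$$4S_\ell(x)=\|\Theta_\ell^x\nu\|^2_{\Pi_{\ell,L}}+\sum_{j<\ell}\|\Theta_j^x\nu\|^2_{T_j^x\Pi_{j+1,L}}.\tag{14}$$
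We show that, for every unit vector $x$,
$$\max_\ell S_\ell(x)\le CL^3\mathcal E_L,\qquad S_1(x)+S_2(x)+S_L(x)\ge cL^3\mathcal E_L.$$
Averaging over the batch then proves the theorem.

*Upper bound.* By (3) and the Schur product theorem, the term of (14) with index $j\le\ell$ is at most $2\|\Theta_j^x\nu\|^2_{\Pi_{j,L}}$. Lemma D.2 gives $\Pi_{j,L}\preceq CQ_L$. Applying Lemma D.1 to $\Theta_j$ then bounds the term by $CL^2\mathcal E_L$. There are at most $L$ terms.

*Lower bound for large $L$.* Let $L\ge L_0$, a large absolute constant, and let $L/4\le j\le L/2$. Since $D_r(0)\ge\max\{1/2,1-C/r\}$, we have $\Pi_{j+1,L}(0)\ge c$. For $m\ge1$, Lemma D.2 gives
$$[\rho^m]\Pi_{j+1,L}\ge\Pi_{j+1,L}(0)\sum_{r=j+1}^L[\rho^m]D_r\ge cw_m.$$
Thus $\Pi_{j+1,L}\succeq cQ_L$.

The function $f=D_j\Theta_j/L$ is regular, and $|f|\ge c$ by Lemma B.1(a) and (d). So $1/f$ is regular. Both Taylor series converge absolutely on $[-1,1]$, where their product is one. Lemma D.1, applied to $1/f$ and the measure $f^x\nu$, gives $\|\nu\|_{Q_L}\le C\|f^x\nu\|_{Q_L}$. By (3),
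$$\|\Theta_j^x\nu\|^2_{T_j^x\Pi_{j+1,L}}\ge2L^2\|f^x\nu\|^2_{\Pi_{j+1,L}}\ge cL^2\mathcal E_L .$$
Summing over these $j$ gives $S_L(x)\ge cL^3\mathcal E_L$.

*Lower bound for $2\le L<L_0$.* Both $\Pi_{1,L}$ and $\Pi_{2,L}$ contain the factor $D_2$, and all their factors have constant term at least $1/2$. By Lemma D.2, both are $\succeq cQ_L$.

We have $\Theta_1=\rho$ and $\Theta_2(0)=1/\pi$. Hence $1=\pi\Theta_2-\psi\Theta_1$, where $\psi=(\pi\Theta_2-1)/\rho$ satisfies $|[\rho^m]\psi|\le Cw_{m+1}\le Cw_m$. Lemma D.1 now gives
$$\|\nu\|_{Q_L}\le\pi\|\Theta_2^x\nu\|_{Q_L}+C\|\Theta_1^x\nu\|_{Q_L}\le C\big(\sqrt{S_2(x)}+\sqrt{S_1(x)}\big).$$
Since $L$ is bounded, this is the required estimate. $\square$

## Appendix E: Depth Profiles (for §3.4)

**Proof of Theorem 4.** For each fixed $m$, $Lw_m$ is nondecreasing in $L$ and $w_m/L$ is nonincreasing. By (11),
$$c\,(k/L)\,\mathcal E_k\le\mathcal E_L\le C\,(L/k)\,\mathcal E_k.$$
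Theorem 3 gives (1).

For the converse, put $\Psi(L)=(L\phi(L))^{-2}$. Then $\Psi$ is nondecreasing and $\Psi(L)/L^2$ is nonincreasing. By Theorem 3, it suffices to arrange $L\mathcal E_L\asymp\Psi(L)$.

We use the concave majorant argument familiar from interpolation theory. The function
$$\tilde\Psi(s)=\min_{2\le j\le\bar L}\Psi(j)\,(1+s/j^2)$$
is positive, concave and nondecreasing for $s\ge0$. It satisfies $\Psi(L)\le\tilde\Psi(L^2)\le2\Psi(L)$. The piecewise linear function through $(0,0)$ and the points $(j^2,\tilde\Psi(j^2))$, for $2\le j\le\bar L$, is also concave and nondecreasing. Hence there are $\alpha_j\ge0$ with
$$\tilde\Psi(L^2)=\sum_{j=2}^{\bar L}\alpha_j\min\{L^2,j^2\}\qquad(2\le L\le\bar L).$$

Let $\nu^{(j)}$ be the signed measure of $\mathcal B(1/j,1,\bar L)$. Its two distances are $d_1=2\sin(1/2j)$ and $d_2=2\sin(1/j)$, and $d_1\asymp d_2\asymp d_2-d_1\asymp1/j$. By (5),
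$$2\|\nu^{(j)}\|^2_{Q_L}=\frac{L(d_2-d_1)}{(1+Ld_1)(1+Ld_2)}+\frac1{\bar L}\cdot\frac{Ld_1}{1+Ld_1}\asymp\frac{\min\{L^2,j^2\}}{jL}.\tag{15}$$
Here we used $1/\bar L\le\min\{L/j,j/L\}$.

Place these blocks so that they share only the basis vector $e_0$. They are then orthogonal for $Q_L$. Scale their labels so that the union has $\nu=\sum_j\sqrt{j\alpha_j}\,\nu^{(j)}$. Then
$$L\mathcal E_L\asymp\sum_j\alpha_j\min\{L^2,j^2\}\asymp\Psi(L).\qquad\square$$

**Proof of Corollary 5.** Both ends of (1) are attained up to constants, by $\phi(L)=L^{-1}$ and $\phi(L)=L^{-2}$. The power-law rule therefore has worst-case error
$$\asymp(L/k)^{\max\{|\gamma-1|,\,|\gamma-2|\}}=(L/k)^{1/2+|\gamma-3/2|}.$$
Take $\gamma=3/2$. Measurement error costs at most a further factor $1+\varepsilon\le2$, which proves the upper bound on $\mathrm{Err}_{k,\varepsilon}(G_L)$. The lower bound is Corollary 2. $\square$
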